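# What Computation Buys in Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered inference (PPI) estimates a mean from $n$ labeled points, $N$ unlabeled points and a fixed predictor. Kher, Oikonomou and Zampetakis showed that more computation on the same inputs can lower the variance, and can even beat the $n^{-1}$ rate. We determine how much computation these gains require. We measure it by a budget $B$: the number of passes over the labeled sample times the number of bits of memory.

Suppose that the residual is within $\sigma$ of an $s$-smooth function of $d$ features. For $s\le d/2$, the minimax mean-squared error is, up to logarithmic factors,
$$N^{-1}+n^{-1}\big(\sigma^2+B^{-2s/d}\big),$$
and a residual tree attains it at every budget. For $s>d/2$ and $\sigma\ge(nB)^{-s/(2d)}$, the term $B^{-2s/d}$ is replaced by $\sigma^{2-d/s}/B$, and the optimal tree can be much larger than the memory. With noiseless labels, logarithmic memory can beat $n^{-1}$ by a polynomial factor if and only if $s>d/2$. For an arbitrary bounded class of residuals with Gaussian noise, we show that semiparametric efficiency requires a budget of the order of the metric entropy of the class. All lower bounds are unconditional and cover nonlinear estimators.

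## 1 Introduction

Scientists often have many predictions from a machine learning model and few measurements of the quantity being predicted. PPI [1] and PPI++ [2] combine the two. They average the predictions on an unlabeled sample and add the mean residual on a labeled sample.

Kher, Oikonomou and Zampetakis [3] asked how additional computation can yield better inference from these same inputs. Their PART estimator corrects the predictions separately in each leaf of a tree. Their PAQ estimator interpolates all the residuals, and has variance $O(N^{-1}+n^{-4})$ for smooth deterministic residuals in one dimension. The methods differ greatly in what they compute. PPI keeps a running sum, PART keeps a tree, and PAQ keeps the whole labeled sample.

It is not clear that this extra work is necessary. The target is a single number, so an estimator need not hold a model of the residuals at any time. Classical efficiency bounds ignore computation and cannot settle the matter.

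> ***Question:** What is the smallest error attainable with a given amount of computation, and which estimators attain it?*

### 1.1 Our Contributions

**The tradeoff for smooth residuals.** Theorem 1 gives the minimax error as a function of the budget. The answer changes form at smoothness $s=d/2$. Up to this threshold, no estimator improves by more than logarithmic factors on a tree with about $B$ leaves. Above it, one can do better by sweeping through a much larger tree and discarding most of the labels. The bounds match except when $s>d/2$ and $\sigma<(nB)^{-s/(2d)}$. There we leave the exact exponent open (Remark 1).

**The cost of efficiency for any class.** Theorem 2 uses neither smoothness nor any structure on the features. It shows that estimating one mean efficiently takes a budget comparable to the description length of the whole residual function.

**A multiscale lower bound.** We decompose the statistical score over scales in both feature space and time. Each piece is an inner product between vectors held by two parties who exchange only $O(B)$ bits. A different pair of parties is used at each scale.

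## 2 Preliminaries

*Notation.* Logarithms are natural, and $\|H\|_2=(\mathbb EH^2)^{1/2}$. We write $\lesssim$ and $\asymp$ for comparisons up to constants. Constants depend only on $(s,d)$ in Theorem 1 and only on $\sigma$ in Theorem 2.

*Smoothness.* Let $s>0$ and $s_0=\lceil s\rceil-1$. We write $\|g\|_{C^s}\le1$ if the partial derivatives of $g$ of orders $0,\dots,s_0$ are bounded by one, and those of order $s_0$ are $(s-s_0)$-Hölder with constant one.

### 2.1 Model

The labeled sample $(X_i,Y_i)_{i\le n}$ is i.i.d. from $P$. The unlabeled sample $(\widetilde X_j)_{j\le N}$ is i.i.d. from $P_X$ and independent of it. We assume $N\ge n$, and $N=\infty$ means that $P_X$ is known. The predictor $f$ is fixed, with $|f|\le1$. The residual is $R=Y-f(X)$, and the target is $\mu=\mathbb E[Y]$.

A **$(p,S)$-estimator** reads the labeled sample $p$ times, in the same order, and keeps an $S$-bit state between observations. Each update may be any measurable function of the state, the current observation and the time index. The output is a function of the final state. The updates and the output may also use the whole unlabeled sample and an unlimited random seed. The **budget** is $B=pS$.

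Only the information retained about the labeled sample is charged. Since $p$ passes take at least $pn$ steps, the budget is a lower bound on time multiplied by space, per label.

### 2.2 The Budgets of PPI, PART and PAQ

We use registers of $O(\log n)$ bits. PPI and PPI++ need one pass and $O(1)$ registers. PART with depth $D$ and $K$ thresholds per feature can be grown level by level, in $D+O(1)$ passes with $O(2^DdK)$ registers. PAQ uses $O(n)$ registers.

## 3 Our Estimator and Its Optimality

### 3.1 The Sweeping Tree: *The Tradeoff for Smooth Residuals*

A leaf's contribution to a tree estimator can be added to a running total, after which the leaf can be forgotten. The tree may therefore be larger than the memory. The cost is that labels arriving in inactive leaves are lost.

> **Sweeping Tree Estimator**
>
> **1. Partition and Schedule.** Let $w=\lfloor S/(C_1\log n)\rfloor$ and $u=pw$, where $C_1$ is a large constant. Choose a power $k\ge u$ of $2^d$, and divide $[0,1]^d$ into $k$ equal cubes, the leaves. Cut each pass into $T=\lceil k/u\rceil$ blocks of $\lfloor n/T\rfloor$ observations. Assign each leaf to one of these $pT$ blocks, with at most $w$ leaves per block.
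>
> **2. Local Correction.** Let $m=\lfloor n/(16Tk)\rfloor$. During the block of leaf $\ell$, use the first $m$ observations in $\ell$ to fit a polynomial of degree at most $\lceil s\rceil-1$ to the residuals by least squares. Clip it to $[-1,1]$ and call the result $\widehat g_\ell$. Let $\bar e_\ell$ be the mean of $R-\widehat g_\ell(X)$ over the next $m$ observations in $\ell$. If fewer than $2m$ arrive, set $\widehat g_\ell=\bar e_\ell=0$.
>
> **3. Estimation.** Return
> $$\widehat\mu=\frac1N\sum_j f(\widetilde X_j)+\sum_{\ell}\frac1N\sum_{j:\widetilde X_j\in\ell}\big(\widehat g_\ell(\widetilde X_j)+\bar e_\ell\big).$$
> Each leaf's term is added to a running total at the end of its block, and its memory is then reused.

**Assumption 1 (Approximately smooth residuals).** The features have a density on $[0,1]^d$ with values in $[1/2,2]$, and $|R|\le1$. For some $g$ with $\|g\|_{C^s}\le1$, we have $\mathbb E(R-g(X))^2\le\sigma^2$.

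The parameter $\sigma\in[0,1]$ covers both label noise and any rough part of the residual. Let $\mathrm{Risk}$ be the minimax value of $\mathbb E(\widehat\mu-\mu)^2$ over $(p,S)$-estimators and laws satisfying Assumption 1. For $M\ge B$, define
$$V(M)=\min_{B\le k\le M}\ \frac kB\big(\sigma^2+k^{-2s/d}\big).$$
The second factor is the residual variance left by a tree with $k$ leaves. The first accounts for the discarded labels.

**Theorem 1 (Budget and error).** *There is a constant $C=C(s,d)$ such that, for $n\ge C$, $S\ge C\log n$ and $B=pS\le n$,*
$$\frac1N+\frac{V(n)}{n\log^6n}\ \lesssim\ \mathrm{Risk}\ \lesssim\ \frac1N+\frac{V(\sqrt{nB})\,(\log n)^{1+2s/d}}{n}.$$
*The sweeping tree attains the upper bound. Moreover, for some $c=c(s,d)>0$ and every $(p,S)$-estimator, there is a law satisfying Assumption 1, with uniform features and deterministic labels, under which*
$$\Pr\Big[(\widehat\mu-\mu)^2>\frac{c\,V(n)}{n\log^6n}\Big]\ge\frac12.\tag{1}$$

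The bounds transfer to confidence intervals. Chebyshev's inequality turns the upper bound into a valid interval. Applying (1) to the midpoint bounds the length of any interval with budget $B$ and coverage at least $3/4$ over the class.

**Corollary 1 (The two regimes).** *Up to powers of $\log n$,*
$$\mathrm{Risk}\ \asymp\ \frac1N+\frac1n\cdot\begin{cases}\sigma^2+B^{-2s/d},& s\le d/2,\ \sigma\ge0,\\[2pt] \sigma^2+\sigma^{2-d/s}/B,& s>d/2,\ \sigma\ge(nB)^{-s/(2d)}.\end{cases}$$
*When $\sigma=0$ and $N=\infty$:*

1. *A budget $B=n^{o(1)}$ permits risk $n^{-1-\Omega(1)}$ if and only if $s>d/2$. In that case one pass and $O(\log n)$ bits give risk $n^{-1/2-s/d+o(1)}$.*
2. *For every $s$, risk $n^{-1-2s/d+o(1)}$ is attainable, and it requires $B\ge n^{1-o(1)}$.*

*Proof.* If $s\le d/2$, then $k\sigma^2+k^{1-2s/d}$ is nondecreasing, so both minima occur at $k=B$. If $s>d/2$, then $\max\{k\sigma^2,k^{1-2s/d}\}$ decreases until $k=\sigma^{-d/s}$ and increases afterwards. The condition on $\sigma$ places this point at or below $\sqrt{nB}$. Finally, if $s>d/2$ and $\sigma=0$, then $V(n)/n=n^{-2s/d}/B$ and $V(\sqrt{nB})/n=(nB)^{-1/2-s/d}$. ∎

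The setting of linear PAQ is $s=2$, $d=1$, $\sigma=0$. Up to logarithms and the term $N^{-1}$, a constant number of registers already gives error $n^{-5/2}$ there. A budget of $n^{3/5}$ gives the PAQ rate $n^{-4}$. The optimal rate $n^{-5}$ needs a nearly linear budget.

**Remark 1 (The remaining regime).** For $s>d/2$ and smaller $\sigma$, the sweeping tree is not always optimal. Take $s=d=1$, $\sigma=0$, $N=\infty$ and $B=O(\log n)$. Up to logarithms, Theorem 1 places the risk between $n^{-2}$ and $n^{-3/2}$. The following estimator attains $n^{-5/3}$.

The variable $G=R+2X+1\in[0,4]$ is an increasing function of $X$. Write it as $\Delta\sum_{l\ge1}\mathbf 1\{G\ge l\Delta\}$ plus a remainder in $[0,\Delta)$. The sample mean of the remainder has variance at most $\Delta^2/n$. Give each indicator its own block of $m\asymp n\Delta$ observations. On the first half, fit a threshold in $X$, which has expected error probability $O(1/m)$. On the second half, run PPI with this threshold as the predictor. These estimates are independent and unbiased, with variances $O(m^{-2})$. The total error is $O(\Delta^2/n+1/(n^2\Delta))$, and we take $\Delta=n^{-1/3}$.

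### 3.2 General Residual Classes: *The Cost of Efficiency*

We now fix the noise level and allow any feature space.

**Assumption 2 (General residuals).** The law $P_X$ is known, and $R=\theta+r(X)+\sigma\varepsilon$. Here $\sigma>0$, $\theta\in[-1,1]$, and $\varepsilon\sim\mathcal N(0,1)$ is independent of $X$. The function $r$ belongs to a class $\mathcal F$ whose members satisfy $|r|\le1$ and $\mathbb Er(X)=0$.

The semiparametric efficiency bound is $\sigma^2/n$. Let $M(\delta)$ be the largest size of a subset of $\mathcal F$ whose pairwise $L^2(P_X)$ distances exceed $\delta$.

**Theorem 2 (Efficiency requires the metric entropy).** *There is a constant $c=c(\sigma)>0$ with the following property, for every $P_X$, $\mathcal F$ and $\delta\in(0,1)$. If*
$$1\le B\le c\,\delta^4\min\Big\{n,\ \frac{\log M(\delta)}{\log(2/\delta)}\Big\},$$
*then every estimator with budget $B$ satisfies, under Assumption 2,*
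$$\sup_{\theta,r}\ n\,\mathbb E(\widehat\mu-\mu)^2\ \ge\ \sigma^2+c\,\delta^2.$$

For example, centered depth-$D$ trees on uniform binary features have $\log M(\delta)\gtrsim2^D$ at a fixed small $\delta$, by the Varshamov–Gilbert bound. An estimator that is nearly efficient for these residuals therefore needs a budget of order $\min\{n,2^D\}$, whether or not it builds a tree.

**Remark 2 (A converse).** Suppose that a feature vector occupies $L$ bits. Store the first $m=\lceil\delta^{-4}\log(3M(\delta)/\delta)\rceil$ observations. Fit $\widehat g$ by least squares over the sums of a point in a $\delta$-grid and a member of a maximal packing. The sub-Gaussian maximal inequality gives $\mathbb E\|\widehat g-\theta-r\|_{L^2(P_X)}^2=O(\delta^2)$. For $n\ge2m/\delta^2$, PPI with predictor $f+\widehat g$ on the remaining observations has error $(\sigma^2+O(\delta^2))/n$. It uses $O(m(L+\log n))$ bits. Thus Theorem 2 is tight up to powers of $\delta$ and the size of one observation.

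## References

[1] A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. *Science*, 2023.

[2] A. Angelopoulos, J. Duchi, T. Zrnic. PPI++: Efficient prediction-powered inference. arXiv:2311.01453.

[3] V. Kher, A. Oikonomou, M. Zampetakis. Prediction-augmented trees for reliable statistical inference. arXiv:2510.16937.

[4] J. Robins, A. Rotnitzky, L. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.

[5] Z. Xu, D. Witten, A. Shojaie. A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.

[6] S. Y. Lee, J. K. Kim. Statistical optimality of prediction-powered inference. arXiv:2606.08730.

[7] N. Bakhvalov. On the approximate calculation of multiple integrals. 1959. English translation in *J. Complexity*, 2015.

[8] S. Yakowitz, J. Krimmel, F. Szidarovszky. Weighted Monte Carlo integration. *SIAM J. Numer. Anal.*, 1978.

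[9] R. Leluc, F. Portier, J. Segers, A. Zhuman. Speeding up Monte Carlo integration: Control neighbors for optimal convergence. *Bernoulli*, 2025.

[10] T. Berg, O. Ordentlich, O. Shayevitz. Statistical inference with limited memory: A survey. arXiv:2312.15225.

[11] M. Quan, Z. Lin. Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.

[12] Z. Wu, Z. Wang, M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540.

[13] Optimal sample complexity for streaming entropy estimation. arXiv:2612.32352.

[14] R. Raz, W. Zhan. The random-query model and the memory-bounded coupon collector. *ITCS*, 2020.

[15] I. Dinur. Time-space lower bounds for bounded-error computation in the random-query model. ECCC TR23-084, 2023.

[16] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

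[17] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.

[18] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

## A Related Work

**Efficiency in Prediction-Powered Inference.** The efficiency bound for this problem comes from missing-data theory [4], and is developed for PPI in [5, 6]. These results put no limit on computation. The question of what computation adds, and the use of residual trees and quadrature to address it, are due to [3].

**Numerical Integration.** Bakhvalov [7] established the optimal squared error $n^{-1-2s/d}$ for randomized integration of smooth functions. Faster-than-Monte-Carlo rules for i.i.d. points appear in [8, 9]. Our local fit followed by a residual average is the classical control variate method. The case $B=n$, $\sigma=0$ of Theorem 1 recovers the classical rate up to logarithms.

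**Inference with Limited Memory.** See [10] for a survey, and [12, 13] for recent work on streaming mean and entropy estimation. Quan and Lin [11] study the memory needed to estimate an entire regression function, where the output itself is large.

The closest model is the random-query model of Raz and Zhan [14], in which an algorithm sees random entries of a fixed table. Processing the table a few entries at a time is the natural algorithm there, and our schedule uses the same idea. Their lower bounds, and Dinur's bounded-error versions [15], concern Boolean functions such as parity and majority. Our problem is approximate, has structure at every scale, and allows repeated passes over the same sample.

**Communication Complexity.** Lemma 1 below is a Fisher information form of the inequality of Hadar, Liu, Polyanskiy and Shayevitz [16] for estimating correlations. That inequality is in turn related to the Gap-Hamming bound [17]. We give a direct proof of the form that we need. The new steps are the reductions in Appendices D and E.

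## B Sweeping Tree: Implementation and Analysis

*Proof of the upper bound in Theorem 1.* Put $\kappa=2s/d+2$. Errors of order $n^{-\kappa}$ are negligible in the claimed bound. Call a power $k$ of $2^d$ *admissible* if
$$u\le k\le\sqrt{nu/(32C_2\log n)},$$
where $C_2$ is a large constant. Since $T\le2k/u$, an admissible $k$ gives $m\gtrsim nu/k^2$ and $m\ge\frac12C_2\log n$.

**1. Counts.** Each leaf has probability $p_\ell\in[1/(2k),2/k]$. Its expected count in its block is therefore at least $4m$. By a Chernoff bound, all counts are at least $2m$ with probability $1-O(n^{-\kappa})$. Condition on the leaf memberships of all observations, and suppose that this event holds. The observations remain independent. Different leaves use disjoint observations, even when they are processed in different passes.

**2. Local fits.** Let $\pi_\ell$ be the Taylor polynomial of $g$ in leaf $\ell$, so that $|g-\pi_\ell|\lesssim k^{-s/d}$ there. Use the basis of monomials rescaled to the leaf. The population Gram matrix $\Gamma$ has eigenvalues bounded below, by the density assumption. By Hoeffding's inequality, the empirical Gram matrix dominates $\Gamma/2$ with probability $1-O(n^{-\kappa})$.

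The least-squares fit minus $\pi_\ell$ is the empirical projection of $R-\pi_\ell$. On the preceding event, its squared population norm is thus at most twice the empirical mean of $(R-\pi_\ell(X))^2$. Clipping cannot increase the distance to $R$. For a fresh observation, it follows that
$$v_\ell:=\mathbb E\big[(R-\widehat g_\ell(X))^2\mid X\in\ell\big]\lesssim\mathbb E\big[(R-g(X))^2\mid X\in\ell\big]+k^{-2s/d}.$$

**3. Error.** Given the labeled sample, $\widehat\mu$ averages a function bounded by $4$ over the unlabeled sample. This contributes $O(1/N)$. Given the fits, each $\bar e_\ell$ is an unbiased estimate of the mean of $R-\widehat g_\ell(X)$ in its leaf, and these estimates are independent. The remaining error is therefore at most
$$\sum_\ell\frac{p_\ell^2v_\ell}m\lesssim\frac{\sigma^2+k^{-2s/d}}{km}\lesssim\frac{\log n}{n}\cdot\frac kB\big(\sigma^2+k^{-2s/d}\big).\tag{2}$$

**4. Memory and choice of $k$.** An active leaf stores a counter, a Gram matrix, a moment vector and a residual sum. Round these and the running total to multiples of a sufficiently large negative power of $n$. On the event in Step 2 the Gram matrix is well conditioned, so rounding changes the fit by $O(n^{-\kappa})$. It changes the sums by the same order. For large $C_1$, the state fits in $S$ bits.

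Since $u\le B/(C_1\log n)$ and $B\le n$, a large $C_1$ also ensures that some admissible $k$ is at most $B$. Let $k^*$ attain $V(\sqrt{nB})$, and take the largest admissible $k\le k^*$. Then $k\gtrsim k^*/\log n$, and (2) gives the bound. ∎

## C What a Bounded Budget Can Retain

**Lemma 1 (Inner products).** *Let $\mathcal D_1,\mathcal D_2$ be independent given $\mathcal C$. Let $\Pi$ take at most $2^b$ values, and suppose that each indicator $\mathbf 1\{\Pi=\pi\}$ is a function of $(\mathcal C,\mathcal D_1)$ times a function of $(\mathcal C,\mathcal D_2)$. Let $A=A(\mathcal C,\mathcal D_1)$ and $A'=A'(\mathcal C,\mathcal D_2)$ be vectors whose common dimension is determined by $\mathcal C$. Suppose that, given $\mathcal C$, each is either standard Gaussian or a martingale difference sequence bounded by one. Then*
$$\mathbb E\Big[\mathbb E\big[\langle A,A'\rangle\mid\mathcal C,\Pi,\mathcal D_2\big]^2\ \Big|\ \mathcal C\Big]\le7b.$$

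*Proof.* Condition on $\mathcal C$, and let $m$ be the dimension.

**1. Passing to Gaussians.** If $A$ is Gaussian, put $G=A$. Otherwise, use fresh randomness to draw signs $\epsilon_i$ that are independent given $\mathcal D_1$, with means $A_i$. By the martingale property, these signs are i.i.d. and uniform. Put $G_i=\epsilon_i|Z_i|$, with fresh standard normal $Z_i$. In both cases $G$ is standard Gaussian and $A=\lambda\,\mathbb E[G\mid\mathcal D_1]$, with $\lambda\le\sqrt{\pi/2}$. Construct $G'$ and $\lambda'$ from $A'$ in the same way.

The product condition makes $(\mathcal D_1,G)$ and $(\mathcal D_2,G')$ independent given $\Pi$. With $\bar G=\mathbb E[G\mid\Pi]$, we have
$$\mathbb E[\langle A,A'\rangle\mid\Pi,\mathcal D_2]=\lambda\lambda'\,\mathbb E[\langle\bar G,G'\rangle\mid\Pi,\mathcal D_2].$$

**2. Entropy.** Let $\Sigma,\Sigma'$ be the covariance matrices of $G,G'$ given $\Pi$. They are positive definite. Conditional independence gives
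$$m=\mathbb E\langle G,G'\rangle^2\ \ge\ \mathbb E\operatorname{tr}(\Sigma\Sigma')+\mathbb E\langle\bar G,G'\rangle^2.$$
Applying $x\ge1+\log x$ to the eigenvalues of $\Sigma\Sigma'$ gives
$$\operatorname{tr}(\Sigma\Sigma')\ge m+\log\det\Sigma+\log\det\Sigma'.$$
Gaussians maximize entropy at a given covariance, so $\mathbb E\log\det\Sigma\ge-2I(G;\Pi)\ge-2b\log2$. The same holds for $\Sigma'$. Hence $\mathbb E\langle\bar G,G'\rangle^2\le4b\log2$. Jensen's inequality and $\pi^2\log2<7$ finish the proof. ∎

In Appendices D and E the law $P_X$ is fixed. The unlabeled sample and the seed are then independent of all other variables, so we condition on them and treat the estimator as deterministic.

A *window* $I$ is an interval of the labeled stream. Let $\Pi_I$ list the states on entering and leaving $I$ in all $p$ passes. It has $O(B)$ bits. The event $\{\Pi_I=\pi\}$ is the intersection of two events:

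- the data inside $I$ carry each entering state to the corresponding leaving state;
- the data outside $I$ produce the first entering state, and carry each leaving state to the next entering state.

This is the product condition of Lemma 1.

**Lemma 2 (Adding windows).** *Partition the stream into windows whose data are independent given a parameter $\xi$. Let $H_I$ be a square-integrable function of $\xi$ and the data in $I$, with $\mathbb E[H_I\mid\xi]=0$. Then*
$$\Big\|\mathbb E\Big[\sum_IH_I\ \Big|\ \xi,\widehat\mu\Big]\Big\|_2^2\le\sum_I\big\|\mathbb E[H_I\mid\xi,\Pi_I]\big\|_2^2.$$

*Proof.* The list $\Pi=(\Pi_I)_I$ determines $\widehat\mu$. Conditioning on $\Pi$ restricts the data of each window separately, to an event determined by $\Pi_I$. So the windows are independent given $(\xi,\Pi)$, and $h_I:=\mathbb E[H_I\mid\xi,\Pi]$ equals $\mathbb E[H_I\mid\xi,\Pi_I]$. For $I\ne I'$, this gives $\mathbb E[h_Ih_{I'}]=\mathbb E[H_IH_{I'}]=0$. The claim follows from Jensen's inequality. ∎

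## D The Lower Bound for Smooth Residuals

We construct a score $\Xi$ that must correlate with the error of any accurate estimator. We then show that a bounded budget retains little of it. The proof of (1) has six steps.

**1. The prior.** Let $q=\lceil s\rceil+2$, and let $\varphi$ be the $q$-fold convolution of $\mathbf 1_{[0,1)}$. This B-spline has $\lceil s\rceil$ continuous derivatives and satisfies
$$\varphi(x)=\sum_{i=0}^q2^{1-q}\binom qi\varphi(2x-i).$$
Identify the cube with the torus and put $k_j=2^{jd}$. For $\nu\in(\mathbb Z/2^j\mathbb Z)^d$, let $\varphi_{j,\nu}$ be the periodization of $\prod_i\varphi(2^jx_i-\nu_i)$. It vanishes outside the cube $Q_{j,\nu}=2^{-j}(\nu+[0,q)^d)$. We have
$$\sum_\nu\varphi_{j,\nu}=1,\qquad\int\varphi_{j,\nu}=\frac1{k_j},\qquad\varphi_{j,\nu}=\sum_{\nu'}h_{\nu\nu'}\varphi_{j+1,\nu'}.\tag{3}$$
Here $h_{\nu\nu'}\ge0$, $\sum_\nu h_{\nu\nu'}=1$, and $h_{\nu\nu'}\ne0$ implies $Q_{j+1,\nu'}\subset Q_{j,\nu}$. Each cube meets $O(1)$ others of its level. The cubes of a level can therefore be split into $O(1)$ families of disjoint cubes.

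Let $j_0$ and $J$ be the smallest levels with $k_{j_0}\ge(2q)^dB$ and $k_J\ge(2q)^dn$. Take uniform features and $Y=f(X)+r(X)$, where
$$r=\sum_{j=j_0}^Ja_j\sum_\nu\xi_{j,\nu}\varphi_{j,\nu},\qquad a_j=\frac{\sigma+k_j^{-s/d}}{C_3\log^{3/2}n},$$
and the $\xi_{j,\nu}$ are independent standard normal variables.

With probability at least $1-1/n$, all coefficients are $O(\sqrt{\log n})$. There are $O(\log n)$ levels, and $\|\sum_\nu\xi_{j,\nu}\varphi_{j,\nu}\|_{C^s}\lesssim k_j^{s/d}\max_\nu|\xi_{j,\nu}|$. Split $r$ according to the two terms in $a_j$. For large $C_3$, one part has supremum at most $\sigma$, the other has $C^s$ norm at most one, and $|r|\le1$. So Assumption 1 holds on this event. Since $B\le k_j\lesssim n$, we also have
$$\frac B{k_ja_j^2}\lesssim\frac{\log^3n}{V(n)}\qquad(j_0\le j\le J).\tag{4}$$

**2. The score.** Generate the features from a unit-rate Poisson process on $[0,k_J)\times[0,1]^d$, independent of $\xi$. We call this process the *design* and its first coordinate *time*. Run the estimator on the first $n$ points, or on all points if there are fewer. The latter event has probability $O(1/n)$. A position counter adds at most $S$ bits to the state. Windows are now time intervals, and Appendix C applies to them unchanged.

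For a window $I$ and a set $Q$, define
$$\phi(I,Q)=e^{|I||Q|}\,\mathbf 1\{\text{no design point lies in }I\times Q\}.$$
This variable has mean one. It is multiplicative over disjoint unions in either argument. It is $O(1)$ when $|I|\le k_j$ and $Q\subset Q_{j,\nu}$.

Put $\eta_{j,\nu}=\xi_{j,\nu}/a_j$, and define
$$U_j=\sum_\nu\eta_{j,\nu},\qquad W_j(I)=\sum_\nu\big(1-\phi(I,Q_{j,\nu})\big)\eta_{j,\nu}.$$
For a power of two $t\le k_j$, let $W_{j,t}$ be the sum of $W_j(I)$ over the $k_J/t$ consecutive windows of length $t$. The score is
$$\Xi=U_J-W_{J,k_J}=\sum_\nu\phi\big([0,k_J),Q_{J,\nu}\big)\,\eta_{J,\nu}.$$
We bound it in the seminorm $\|H\|_*=\|\mathbb E[H\mid r,\widehat\mu]\|_2$.

The representation of $r$ is redundant. By (3), the Gaussian variable
$$\zeta_{j,\nu}=\eta_{j,\nu}-\sum_{\nu'}h_{\nu\nu'}\eta_{j+1,\nu'}$$
is uncorrelated with $r(x)$ for every $x$. It is therefore independent of $r$ and the design, which together determine $\widehat\mu$. Hence
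$$\|\psi\,\zeta_{j,\nu}\|_*=0\quad\text{for every bounded function }\psi\text{ of the design}.\tag{5}$$
Since $U_j-U_{j+1}=\sum_\nu\zeta_{j,\nu}$, we get $\|U_J\|_*=\|U_{j_0}\|_*$. Given $\xi$, the terms of $W_{j_0,k_{j_0}}$ in one disjoint family are independent and centered. Computing second moments gives
$$\|U_J\|_*^2+\|W_{j_0,k_{j_0}}\|_*^2\lesssim\frac n{a_{j_0}^2}\lesssim\frac{nB}{k_{j_0}a_{j_0}^2}.\tag{6}$$

**3. Doubling the windows.** We claim that, for $2t\le k_j$,
$$\|W_{j,2t}-W_{j,t}\|_*^2\lesssim\frac{nB\log n}{t\,a_j^2}.\tag{7}$$
Let $I$ have length $2t$ and halves $I_1,I_2$. Multiplicativity gives
$$H_I:=W_j(I_1)+W_j(I_2)-W_j(I)=\sum_\nu\eta_{j,\nu}\big(1-\phi(I_1,Q_{j,\nu})\big)\big(1-\phi(I_2,Q_{j,\nu})\big).$$
This has mean zero given $\xi$. Restrict the sum to one disjoint family. Let $\mathcal C=\xi$, let $\mathcal D_1$ be the design in $I_1$, let $\mathcal D_2$ be the design outside $I_1$, and let $\Pi=\Pi_{I_1}$.

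Given $\xi$, the sum is an inner product of two vectors with independent centered coordinates. These are bounded by $O(1)$ and $O(\max_\nu|\eta_{j,\nu}|)$, respectively. Also, $(\xi,\Pi_I)$ is determined by $(\mathcal C,\Pi,\mathcal D_2)$. Applying Lemma 1 to each family gives
$$\|\mathbb E[H_I\mid\xi,\Pi_I]\|_2^2\lesssim B\,\mathbb E\max_\nu\eta_{j,\nu}^2\lesssim B\log n/a_j^2.$$
Lemma 2, applied to the $O(n/t)$ windows, proves (7).

**4. Refining the cubes.** We claim that, for $t\le k_j$ and $j<J$,
$$\|W_{j+1,t}-W_{j,t}\|_*^2\lesssim\frac{nB}{t\,a_{j+1}^2}.\tag{8}$$
Fix a window $I$ of length $t$. Write $Q_\nu=Q_{j,\nu}$ and $Q'_{\nu'}=Q_{j+1,\nu'}$. Substitute $\eta_{j,\nu}=\zeta_{j,\nu}+\sum_{\nu'}h_{\nu\nu'}\eta_{j+1,\nu'}$ and use $\sum_\nu h_{\nu\nu'}=1$. Up to terms covered by (5), the difference $W_{j+1}(I)-W_j(I)$ equals
$$H_I=\sum_{\nu,\nu'}h_{\nu\nu'}\,\phi(I,Q'_{\nu'})\,\big(\phi(I,Q_\nu\setminus Q'_{\nu'})-1\big)\,\eta_{j+1,\nu'}.$$
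Again $\mathbb E[H_I\mid\xi]=0$. Split the pairs $(\nu,\nu')$ with $h_{\nu\nu'}\neq0$ into $O(1)$ families, so that distinct pairs in a family have disjoint cubes $Q_\nu$. Fix one family. Call a pair *empty* if $I\times Q'_{\nu'}$ contains no design point. Only empty pairs contribute to $H_I$. Divide the randomness as follows.

- $\mathcal C$ contains the design in the sets $I\times Q'_{\nu'}$ of the family. It also contains all Gaussian coefficients except the $\xi_{j+1,\nu'}$ of empty pairs.
- $\mathcal D_1$ contains the rest of the design in $I$.
- $\mathcal D_2$ contains the coefficients $\xi_{j+1,\nu'}$ of empty pairs, and the design outside $I$.

Given $\mathcal C$, the variables $\mathcal D_1$ and $\mathcal D_2$ are independent. The spline $\varphi_{j+1,\nu'}$ of an empty pair vanishes at every design point in $I$. So the labeled data in $I$ are determined by $(\mathcal C,\mathcal D_1)$. The labeled data outside $I$, and all of $\xi$, are determined by $(\mathcal C,\mathcal D_2)$. Thus $\Pi_I$ satisfies the product condition.

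Given $\mathcal C$, the coefficients of the empty pairs form a standard Gaussian vector. The variables $\phi(I,Q_\nu\setminus Q'_{\nu'})-1$ are functions of $\mathcal D_1$, and are independent, centered and bounded. The factors $h_{\nu\nu'}\phi(I,Q'_{\nu'})$ are bounded functions of $\mathcal C$. Lemma 1, applied to each family, gives $\|\mathbb E[H_I\mid\xi,\Pi_I]\|_2^2\lesssim B/a_{j+1}^2$. Lemma 2 now proves (8).

**5. Summing over scales.** We pass from $W_{j,k_j}$ to $W_{j+1,k_{j+1}}$ by one refinement followed by $d$ doublings. By (4), (7) and (8), each increment has squared seminorm $O(n\log^4n/V(n))$. The initial terms (6) satisfy the same bound. There are $O(\log n)$ increments, so the triangle inequality gives
$$\|\Xi\|_*^2\lesssim\frac{n\log^6n}{V(n)}.\tag{9}$$

**6. From the score to the error.** Let $\chi$ be smooth and nondecreasing, with bounded derivative, $|\chi|\le2$, and $\chi'\ge1$ on $[-1,1]$. Write $\phi_\nu=\phi([0,k_J),Q_{J,\nu})$ and $\bar\phi=k_J^{-1}\sum_\nu\phi_\nu$.

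When $\phi_\nu\ne0$, no label depends on $\xi_{J,\nu}$, and so neither does $\widehat\mu$. On the other hand, $\partial\mu/\partial\xi_{J,\nu}=a_J/k_J$. For $\epsilon>0$, Gaussian integration by parts in each $\xi_{J,\nu}$ gives
$$\mathbb E\Big[\bar\phi\,\chi'\Big(\frac{\mu-\widehat\mu}\epsilon\Big)\Big]=\epsilon\,\mathbb E\Big[\Xi\,\chi\Big(\frac{\mu-\widehat\mu}\epsilon\Big)\Big]\le2\epsilon\|\Xi\|_*.$$
The inequality holds because $\mu$ is a function of $r$. The variable $\bar\phi$ has mean one and variance $O(1/n)$, so it exceeds $1/2$ with probability $1-O(1/n)$. Therefore
$$\Pr[|\widehat\mu-\mu|\le\epsilon]\le4\epsilon\|\Xi\|_*+O(1/n).$$

Take $\epsilon^2=cV(n)/(n\log^6n)$ with $c$ small. By (9), this probability is at most $1/4$ for large $n$. The bound is uniform in the seed and the unlabeled sample, so we may average over them. The exceptional events of Steps 1 and 2 have probability $O(1/n)$. Hence some $r$ satisfying Assumption 1 obeys (1). ∎

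**The term $1/N$.** Under the uniform law, one of the functions $f(x)$ and $f(x)+x_1$ has variance at least $1/48$. Call it $y$, and let $Y=y(X)$. Compare the feature densities $1$ and $1+(y-\int y)/(8\sqrt N)$. Both laws satisfy Assumption 1, and their means differ by at least $1/(384\sqrt N)$. The Kullback–Leibler divergence between the laws of all $n+N\le2N$ observations is at most $1/8$. Le Cam's two-point method gives $\mathrm{Risk}\gtrsim1/N$. This completes the proof of Theorem 1. ∎

## E The Lower Bound for General Classes

*Proof of Theorem 2.* Let $b=\lceil C_4B/\delta^4\rceil$, with $C_4$ large. If the constant $c$ in the theorem is small enough, then $b\le n$, and there is a finite $\delta$-packing of size $M$ with $\log M\ge C_5\,b\log(2/\delta)$. Here $C_5$ can be made as large as needed. Draw $r$ uniformly from this packing. Draw $\theta$ independently, with density $\cos^2(\pi\theta/2)$ on $[-1,1]$.

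**1. Reduction to one window.** We use the van Trees inequality [18]. For a smooth prior density that vanishes at its endpoints, it bounds the Bayes squared error below by the reciprocal of the prior Fisher information plus the mean Fisher information of the observation. Our prior has information $\pi^2$. For fixed $r$, the score of the finite-valued observation $\widehat\mu$ is $\sigma^{-1}\mathbb E[\sum_i\varepsilon_i\mid\theta,r,\widehat\mu]$.

Cut the stream into $\lfloor n/b\rfloor$ windows of length $b$ and a remainder. For each full window, put
$$L_I=\mathbb E\operatorname{Var}\Big(\sum_{i\in I}\varepsilon_i\ \Big|\ \theta,r,\Pi_I\Big).$$
Lemma 2 with $\xi=(\theta,r)$, and Jensen's inequality over $r$, give
$$\mathbb E(\widehat\mu-\mu)^2\ge\Big(\pi^2+\sigma^{-2}\Big(n-\sum_IL_I\Big)\Big)^{-1}.$$
Since $n\ge C_4/\delta^4$, it suffices to prove $L_I\gtrsim\delta^2b$, with a constant independent of $C_4$.

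**2. Separating the window from the residual function.** Index the window by $1,\dots,b$. Draw $2b$ observations $(X_i^\pm,R_i^\pm)$, and let independent uniform signs $A_i$ select which member of each pair enters the stream. Let $\mathcal C$ consist of $\theta$ and all $2b$ observations. Let $\mathcal D_1=A$, and let $\mathcal D_2$ consist of $r$ and the data outside $I$. Then $\mathcal D_1$ is independent of $(\mathcal C,\mathcal D_2)$, and $\Pi_I$ satisfies the product condition.

Put $\Delta_i=r(X_i^+)-r(X_i^-)$. Let $\widetilde\Delta_i$ be its rounding to a multiple of $\tau=c_1\delta$, where $c_1\le1$ is chosen below. Define
$$\mathcal G_i=(\mathcal C,\widetilde\Delta_1,\dots,\widetilde\Delta_{i-1}),\qquad A_i'=\widetilde\Delta_i-\mathbb E[\widetilde\Delta_i\mid\mathcal G_i].$$
Given $\mathcal C$, the $A'_i$ are martingale differences bounded by $6$.

**3. The window does not determine $r$.** Let $O_i$ be $\mathcal G_i$ with the $i$th pair of observations removed. Each observation carries at most $1/(2\sigma^2)$ nats about $r$, and each $\widetilde\Delta_l$ takes $O(1/\tau)$ values. For large $C_5$, we therefore have $I(r;O_i)\le\frac14\log M$ and $M\ge16$.

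Let $r'$ be an independent draw from the posterior given $O_i$. Fano's inequality gives $\Pr[r'\ne r]\ge1/2$. The features $X_i^\pm$ are independent of $(O_i,r,r')$, and the functions are centered. Hence
$$\mathbb E\operatorname{Var}(\Delta_i\mid O_i,X_i^\pm)=\mathbb E\|r-r'\|_{L^2(P_X)}^2\ge\delta^2/2.$$
Given $(O_i,X_i^\pm,r)$, the pair $(R_i^+,R_i^-)$ has density at least $c_2=c_2(\sigma)>0$ on $[0,1]^2$. Integrating the squared error of any predictor over this square shows that
$$\mathbb E\operatorname{Var}(\Delta_i\mid\mathcal G_i)\ge c_2\delta^2/2.$$
Choose $c_1=\frac13\sqrt{c_2/2}$. Then $\|A_i'\|_2\ge3\tau-\tau$, and so
$$v:=\mathbb E\|A'\|^2\ge4\tau^2b.\tag{10}$$

**4. The lost information.** Put $e_i=(R_i^+-R_i^--\Delta_i)/(2\sigma)$. The sum $\sum_{i\in I}\varepsilon_i$ equals $\langle A,e\rangle$ plus a function of $(\mathcal C,\mathcal D_2)$. With $\mathcal H=(\mathcal C,\Pi_I,\mathcal D_2)$, it follows that
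$$L_I\ge\mathbb E\operatorname{Var}(\langle A,e\rangle\mid\mathcal H).$$
Each $A_i'$ is orthogonal to functions of $\mathcal C$, and $\mathbb E[A_i'\widetilde\Delta_i]=\mathbb E[A_i'^2]$. By (10),
$$-\mathbb E\big[\langle A,A'\rangle\langle A,e\rangle\big]=\frac1{2\sigma}\sum_i\mathbb E[A_i'\Delta_i]\ge\frac{v-\tau\sqrt{bv}}{2\sigma}\ge\frac v{4\sigma}.$$
Now split $\langle A,e\rangle$ into its conditional mean given $\mathcal H$ and the remainder. The Cauchy–Schwarz inequality and Lemma 1 give
$$\frac v{4\sigma}\le\big\|\mathbb E[\langle A,A'\rangle\mid\mathcal H]\big\|_2\,\|\langle A,e\rangle\|_2+\|\langle A,A'\rangle\|_2\sqrt{L_I}\le C\sqrt{Bb}+\sqrt{vL_I},$$
for an absolute constant $C$. Since $\sqrt{Bb}\le\delta^2b/\sqrt{C_4}$, (10) shows that the first term is at most $v/(8\sigma)$ when $C_4$ is large. Therefore $L_I\ge v/(64\sigma^2)\gtrsim\delta^2b$, as required in Step 1. ∎
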